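# A Least-Squares Proof of the Convergence Bound for Federated Random Walk Averaging over Unreliable Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang *et al.* bound the expected optimality gap of federated random walk averaging (FedRW) in terms of path selection and packet errors. Like earlier analyses, theirs expands the error of the aggregated gradient and estimates its second moment. We replace that calculation by one comparison. The server's direction is the least-squares fit to the gradients it receives. Hence the received paths together cost nothing relative to an exact gradient step, and each missing path costs a bounded amount. The bound follows in a few lines, with the same constants, and rounds in which nothing arrives are covered as well. The printed theorem is indexed one round later than its proof supports. We prove that version too, for every $t\ge1$. Two examples show that it is false at $t=0$ and when the rate factor exceeds one.

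**Index Terms.** Federated learning, random walk, packet errors, least squares, Polyak–Łojasiewicz condition.

## I. Introduction

### A. Motivation

In wireless federated learning (FL), the server can average only the updates that reach it. In FedRW, introduced by Wang *et al.* [1], each update travels along a chain of clients and is lost if any link of the chain fails. With heterogeneous data, the average of the surviving updates is a biased estimate of the global gradient.

The main theorem of [1] states that, under the Polyak–Łojasiewicz (PŁ) condition, the effect of this bias is controlled by the expected fraction of missing paths. The path selection and transmission design in [1] rest on that theorem. Its one-round estimate is linear in the missing fraction, yet its proof passes through a reweighted sum with a random denominator and then through the square of that fraction. We give a proof that charges each missing path separately and is therefore linear from the start.

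### B. Related Work

Table I compares the closest arguments.

Friedlander and Schmidt [2, Lemma 2.1 and Sec. 3.1] analyzed gradient descent with step $1/L$ when only a subset of the component gradients is averaged. They split the gradient error into a reweighted sampled part and an unsampled part, and apply the triangle inequality to both. Chen *et al.* [3] used a gradient-error analysis for FL with packet errors, and Ren *et al.* [4] added model pruning. Theorem 1 of [1] has the same form as Theorem 1 of [3], including its indexing, and its proof uses the same splitting as [2]. H. Wang and Xu [5] observed that dropping a client amounts to replacing its update by the mean of the received updates. This gives the shortest derivation of the error estimate of [2] that we know, and the resulting bound is again quadratic in the missing fraction.

Our ingredients are standard. Viewing a gradient step as the minimizer of an average of quadratic models is familiar from majorization–minimization [6]. Comparing the minimizers of two sums that differ in some of their terms is the usual device in algorithmic stability [7]. The passage from one-step descent to a linear rate is due to Polyak [8]; see also [9] and, for biased gradients, [10]. Our contribution is to use the first two ideas in place of the error calculation.

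**Table I. Ways of accounting for missing updates**

| Methodology | Core mechanism | Dependence on the missing fraction |
|---|---|---|
| Error splitting [1], [2] | Reweight the received sum, bound two sums, square | Quadratic; reduced to linear afterwards in [1] |
| Substitution [5] | Fill in missing updates, bound the substitution error | Quadratic |
| **This paper** | The received mean minimizes the received quadratics | Linear directly |

### C. Contribution and Organization

- **A short proof:** Theorem 1 is the bound that the argument of [1] establishes, with the same hypotheses and constants. Its central step uses two facts: a mean minimizes the sum of squared distances, and a ball of radius $G$ has diameter $2G$.
- **The bound as printed:** The recursion in [1] bounds the gap at round $t$, whereas the statement there concerns round $t+1$. Proposition 1 proves the printed inequality for all $t\ge1$.
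- **The excluded cases:** Proposition 2 shows that the printed inequality can fail at $t=0$. It can also fail when the rate factor exceeds one, a regime already set aside in [1, Remark 1].

Section II fixes the model, Section III contains the results, and Section IV concludes. Theorem 1 is proved in Appendix A and does not depend on either proposition.

## II. System Model

### A. Learning Objective

There are $U$ clients with differentiable losses $f_1,\dots,f_U$. The global loss $F=\frac1U\sum_i f_i$ has a minimizer $\mathbf w^*$ over a compact convex set $\mathcal W\subset\mathbb R^d$. For the global model $\mathbf w^t$ of round $t$, write

$$
\Delta_t=\mathbb E\big[F(\mathbf w^t)-F(\mathbf w^*)\big].
$$

### B. Network and Transmission Model

A path leaves the server, visits $Q$ clients and returns, so it has $Q+1$ links. Let $\Psi$ be the set of all $\psi$ paths. Of these, $M$ are selected as chains and are labeled $1,\dots,M$. At hop $q$ of chain $m$, we set $a^i_{m,q}=1$ for the chosen neighbor $i\in\mathcal N_{m,q}$ and $a^i_{m,q}=0$ for the others.

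On that link the model is sent in $\beta^i_{m,q}$ packets, each of which arrives with probability $p^i_{m,q}$. For bit error rate $\epsilon$, packet size $n$ and at most $R$ retransmissions, this probability is $1-(1-(1-\epsilon)^n)^{R+1}$. Errors in different transmissions are independent, so the link succeeds with probability $E^i_{m,q}=(p^i_{m,q})^{\beta^i_{m,q}}$.

In a given round, let $\Psi_s$ be the set of selected paths on which every link succeeds, and let $\Psi_f=\Psi\setminus\Psi_s$. These sets are independent of $\mathbf w^t$. The expected missing fraction is

$$
\eta:=\frac{\mathbb E|\Psi_f|}{\psi}
=\frac1\psi\Bigg(\psi-\sum_{m=1}^M\prod_{q=0}^Q\sum_{i\in\mathcal N_{m,q}}a^i_{m,q}E^i_{m,q}\Bigg). \tag{1}
$$

### C. Data Heterogeneity

In round $t$, put $\mathbf g=\nabla F(\mathbf w^t)$. For $m\in\Psi$, let $\mathbf g_m$ be the gradient that the last client of path $m$ computes when the path is run without error. In [1] this vector is written $\nabla f_{i_{m,Q}}(\mathbf w^t_{m,Q-1})$.

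**Definition 1.** The local losses are *$(\alpha,\sigma)$-locally dissimilar*, with $\alpha\ge0$ and $\sigma\ge1$, if in every round

$$
\|\mathbf g_m\|^2\le G^2:=\alpha^2+\sigma^2\|\mathbf g\|^2\qquad\text{for all }m\in\Psi. \tag{2}
$$

## III. Convergence Analysis over Unreliable Wireless Links

### A. Convergence Upper Bound

We keep the two assumptions of [1].

**Assumption 1** (PŁ condition). There is $\mu>0$ such that $\|\nabla F(\mathbf w)\|^2\ge2\mu\,(F(\mathbf w)-F(\mathbf w^*))$ on $\mathcal W$.

**Assumption 2** (Smoothness). The gradient $\nabla F$ is $L$-Lipschitz on $\mathcal W$.

Integrating the gradient along a segment gives the usual consequence of Assumption 2: for $\mathbf w,\mathbf w'\in\mathcal W$,

$$
F(\mathbf w')\le F(\mathbf w)+\nabla F(\mathbf w)^\top(\mathbf w'-\mathbf w)+\frac L2\|\mathbf w'-\mathbf w\|^2. \tag{3}
$$

The global gradient and the update are those specified in [1, Eqs. (15) and (16)]:

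$$
\mathbf g=\frac1\psi\sum_{m\in\Psi}\mathbf g_m, \tag{4}
$$

$$
\mathbf w^{t+1}=\mathbf w^t-\lambda\mathbf h,\qquad
\mathbf h=\frac1{|\Psi_s|}\sum_{m\in\Psi_s}\mathbf g_m. \tag{5}
$$

When $\Psi_s$ is empty, the update in [1] is undefined. We then let the server keep its model, so $\mathbf h=\mathbf 0$.

We also make explicit two conventions that the proof in [1] needs. First, the iterates lie in the convex set $\mathcal W$, so that (3) and Assumption 1 apply to them. Second, $\mu\le L$, so that the factor $\mathcal J$ below is nonnegative. The latter is automatic for a nonconstant $F$ that satisfies both assumptions on all of $\mathbb R^d$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 and relations (2), (4) and (5) hold, with $\lambda=1/L$, and that*

$$
\mathcal J:=1-\frac\mu L+\frac{4\sigma^2\mu}{L}\,\eta\le1 .
$$

*Then, for every $t\ge0$,*

$$
\Delta_t\le\mathcal B_t:=\mathcal J^t\Delta_0+\frac{2\alpha^2\eta}{L}\cdot\frac{1-\mathcal J^t}{1-\mathcal J}, \tag{6}
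$$

*where the last fraction means $t$ if $\mathcal J=1$.*

*Proof.* The argument is given in Appendix A. ∎

By (1), $\mathcal J$ is the factor in [1, Eq. (18)], and $\mathcal B_t$ is exactly the right-hand side of [1, Eq. (17)].

**Remark 1.** The proof in [1] is already elementary, and we share its first step (smoothness) and its last (the PŁ recursion). The saving is the block between them, which takes five displayed formulas in [1, App. A]. That block expands the error with the random weight $(\psi-|\Psi_s|)/(\psi|\Psi_s|)$, applies the triangle inequality, bounds two sums, squares the result, and reduces a second moment to a first. Here a term-by-term comparison gives (10), which is linear in $|\Psi_f|$ for every outcome, including $\Psi_s=\emptyset$.

**Remark 2.** The proof uses the channel only through $\mathbb E[\,|\Psi_f|\mid\mathbf w^t]=\eta\psi$, so failures may be arbitrarily correlated across $\Psi$. If $\Psi$ is taken to be the set of training samples, the same proof gives [3, Theorem 1], indexed as in (6), whenever the rate factor there is at most one.

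**Remark 3.** Relations (4) and (5) are premises, here as in [1]. They describe FedRW exactly when $Q=1$, every client is reachable, gradients are exact and no projection is active. For $Q>1$, (5) retains only the last gradient of each chain, and we do not claim to derive these relations from the multi-step algorithm.

### B. The Round Index and the Range of Validity

The inequality printed in [1] is

$$
\Delta_{t+1}\le\mathcal B_t. \tag{7}
$$

The one-round recursion in [1] is our (11). Applied $t$ times, it yields (6) rather than (7). The shift appears to be a slip, but (7) is nevertheless true for $t\ge1$, because independence between chains allows the additive term to be halved.

**Proposition 1.** *Under the hypotheses of Theorem 1, inequality (7) holds for every $t\ge1$.*

*Proof.* Put $D=|\Psi_f|/\psi$. Then $\mathbb ED=\eta$, and $\eta\le\frac14$ because $\mathcal J\le1$ and $\sigma\ge1$. The vectors $\mathbf h-\mathbf g_m$ sum to zero over $\Psi_s$. As in [5], this gives the estimate of [2]:

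$$
\|\mathbf h-\mathbf g\|=\frac1\psi\Big\|\sum_{m\in\Psi_f}(\mathbf h-\mathbf g_m)\Big\|\le2DG .
$$

We claim that

$$
\mathbb E\big[\|\mathbf h-\mathbf g\|^2\mid\mathbf w^t\big]\le2\eta G^2. \tag{8}
$$

Suppose that $\psi\ge3$. Since $D$ is an average of $\psi$ independent indicators, concavity of $x(1-x)$ gives $\operatorname{Var}D\le\eta(1-\eta)/\psi$. Hence $\mathbb ED^2\le\eta(1+2\eta)/3\le\eta/2$, and (8) follows.

Suppose that $\psi\le2$. Either $D\le\frac12$, so that $4D^2\le2D$, or $D=1$, so that $\|\mathbf h-\mathbf g\|=\|\mathbf g\|\le G$. In both cases $\|\mathbf h-\mathbf g\|^2\le2DG^2$, and (8) follows again.

By (3), $2L\,(F(\mathbf w^{t+1})-F(\mathbf w^t))\le\|\mathbf h-\mathbf g\|^2-\|\mathbf g\|^2$. By (8), the conditional mean of the right-hand side is at most $2\alpha^2\eta-(1-4\sigma^2\eta)\|\mathbf g\|^2$. Since $1-4\sigma^2\eta\ge0$, Assumption 1 gives $\Delta_{t+1}\le\mathcal J\Delta_t+\alpha^2\eta/L$ in every round. Therefore

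$$
\Delta_{t+1}\le\mathcal J^{t+1}\Delta_0+\frac{\alpha^2\eta}{L}\sum_{k=0}^{t}\mathcal J^k. \tag{9}
$$

For $t\ge1$ and $0\le\mathcal J\le1$, we have $\mathcal J^{t+1}\le\mathcal J^t$ and $\sum_{k=0}^{t}\mathcal J^k\le2\sum_{k=0}^{t-1}\mathcal J^k$. Thus (9) implies (7). ∎

Neither $t\ge1$ nor $\mathcal J\le1$ can be omitted.

**Proposition 2.** *Keep all hypotheses of Theorem 1 except the condition on $\mathcal J$.*

*(a) There is an instance with $\mathcal J<1$ in which (7) fails at $t=0$.*

*(b) For each $t\ge1$, there is an instance with $\mathcal J>1$ in which both (6) and (7) fail.*

*Proof.* In both examples $U=\psi=2$, $Q=1$ and $L=1$. Thus $\mathbf g_m=\nabla f_m(\mathbf w^t)$, and (4) holds.

(a) Let $\mathcal W=[-1,1]$, $f_{1,2}(w)=\frac12(w\mp1)^2$ and $w^0=0$. Then $F(w)=\frac12(w^2+1)$, and we may take $\mu=1$ and $\alpha^2=\sigma^2=2$. Select both paths, and let each fail with probability $\eta\in(0,\frac18)$. Then $\mathcal J=8\eta<1$, and all iterates lie in $\{-1,0,1\}$. With probability $2\eta(1-\eta)$, exactly one path arrives in the first round and $w^1=\pm1$. Otherwise $w^1=0$. Hence $\Delta_1=\eta(1-\eta)>0=\mathcal B_0$.

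(b) Let $\mathcal W=[-2,2]^2$, $0<\mu\le1$, $\mathbf w^0=(1,0)$ and

$$
f_{1,2}(x,y)=\tfrac12(x^2+\mu y^2)\pm2\cos x .
$$

Then $F=\frac12(x^2+\mu y^2)$, whose best PŁ constant is $\mu$. Since $|\sin x|\le|x|$, (2) holds with $\alpha=0$ and $\sigma=3$. Select only the path through client 1, over error-free links. Then $\eta=\frac12$ and $\mathcal J=1+17\mu$.

The update maps $(x,0)$ to $(2\sin x,0)$, and $2\sin x\in[\sqrt2,2]$ for $x\in[1,2]$. So the iterates stay in $\mathcal W$, and $\Delta_k\ge2\Delta_0$ for all $k\ge1$. On the other hand, $\mathcal B_t=(1+17\mu)^t\Delta_0<2\Delta_0$ once $\mu$ is small enough. ∎

## IV. Conclusion

The FedRW convergence bound follows from the least-squares property of the mean. Relative to an exact gradient step, the received paths do not raise the quadratic upper bound on the loss, and each missing path raises it by at most $2G^2/(\psi L)$. This proves the bound of [1] with its original constants. The printed indexing is also valid for $t\ge1$ and $\mathcal J\le1$, and counterexamples rule out dropping either condition.

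Two limitations are inherited from [1]. The analysis takes (4) and (5) as given, and the condition $\mathcal J\le1$ forces $M\ge3\psi/4$. A guarantee for the multi-step algorithm with only a few chains would need a different analysis.

## Appendix A: Proof of Theorem 1

Fix a round. Give each path the quadratic $\ell_m(\mathbf v)=\|\mathbf v-\mathbf g_m\|^2-\|\mathbf g_m\|^2$. By (4), their average over $\Psi$ is

$$
\ell(\mathbf v)=\|\mathbf v\|^2-2\,\mathbf g^\top\mathbf v .
$$

Thus $\ell(\mathbf g)=-\|\mathbf g\|^2$, and (3), applied to the step $-\mathbf h/L$, reads $2L\,(F(\mathbf w^{t+1})-F(\mathbf w^t))\le\ell(\mathbf h)$.

Now change $\mathbf v$ from $\mathbf g$ to $\mathbf h$.

- The sum of the $\ell_m$ over $\Psi_s$ does not increase, because the mean of a family of points minimizes the sum of squared distances to them. If $\Psi_s$ is empty, the sum is zero.
- Every other $\ell_m$ increases by at most $\|\mathbf h-\mathbf g_m\|^2\le4G^2$, because by (2) all the $\mathbf g_m$, and hence $\mathbf h$, lie in the ball of radius $G$ about the origin.

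Therefore

$$
2L\,\big(F(\mathbf w^{t+1})-F(\mathbf w^t)\big)\le\ell(\mathbf h)\le-\|\mathbf g\|^2+4G^2\,\frac{|\Psi_f|}{\psi}. \tag{10}
$$

By (1) and (2), the right-hand side has conditional mean $4\alpha^2\eta-(1-4\sigma^2\eta)\|\mathbf g\|^2$ given $\mathbf w^t$. The hypothesis $\mathcal J\le1$ says that $1-4\sigma^2\eta\ge0$, so Assumption 1 yields

$$
\Delta_{t+1}\le\mathcal J\Delta_t+\frac{2\alpha^2\eta}{L}. \tag{11}
$$

Since $\mathcal J\ge0$, induction on $t$ gives (6). ∎
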